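# Structure Selection via Penalized Neural Network: Sharp Rates for Greedy Elimination of Hidden Units

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the selection of hidden units by greedy elimination: drop the weakest units, refit the output weights under a penalty, and repeat. Suppose that the loss is smooth and convex, that hidden weights and output signs stay fixed, that the output weights have bounded $\ell_1$ norm, and that the convex hull of the units has entropy numbers $O(l^{-1/2-\alpha})$. Let the rounds remove fractions $\rho_{(1)}\ge\rho_{(2)}\ge\dots$ of the units, smallest weights first. We prove that the objective rises by $O(\min\{1,\sum_l l^{-2\alpha}\rho_{(l)}^2\})$, and that this is the worst-case order for every schedule.

For $\alpha<1/2$, removing one unit at a time therefore reaches width $k$ at cost $O(k^{-1-2\alpha})$. For tanh networks in dimension $d\ge2$ and ReLU networks in dimension $d\ge4$, under the uniform design on a ball, no method with bounded output weights has a better exponent. Ranking by the drop-out-one loss gives the same upper bounds for squared loss and units of comparable norm. We also determine how many refits are needed, treat the ridge penalty with free signs, and analyze a compensated score that allows all weights to be retrained.

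## 1. Introduction

Choosing the size of a neural network is a basic problem in statistics and machine learning. A common solution is to train a wide network and then alternate between deleting its weakest parts and retraining. This is the idea behind recursive feature elimination (Guyon et al., 2002) and iterative magnitude pruning (Han et al., 2015; Frankle & Carbin, 2019). Ye & Sun (2018) use it to select the inputs of a penalized network. They score each input by its *drop-out-one loss*, the change in loss when the input is deleted without refitting. They leave the selection of the network structure as an open direction.

Hidden units pose a different problem from inputs. In a wide network every unit may be redundant, so there is no gap between relevant and irrelevant ones. If a unit is split into $N$ equal copies in an exact fit, each copy has squared-error drop-out-one loss at most $N^{-2}$, and a fixed threshold deletes them all. Existing theory accordingly favors forward methods. Orthogonal forward selection attains optimal approximation rates (Siegel & Xu, 2022), whereas backward elimination without refitting can fail (Ye et al., 2020).

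We show that penalized refitting closes this gap, with no incoherence or identifiability condition. The reason is that a deleted group of units is charged only for its distance from the affine hull of the survivors. Groups deleted later are among those survivors. The charges of successive rounds are therefore controlled by one Gram–Schmidt process, and a volume argument shows that few of them can be large. The ranking only has to avoid heavy units. Accuracy is then governed by how often the network is refitted, and we determine this dependence up to constants.

## 2. Problem Formulation

Let $\mathcal H$ be a real Hilbert space, and let $\mathbb D$ be a subset of its unit ball whose elements we call units. The main example is $\mathcal H=L^2(\mathbb P_n)$, with $\mathbb P_n$ the empirical distribution of the inputs, and $\mathbb D=\{\tanh(w^Tx+t)\}$. A network of width $N$ is
$$g_c=\sum_{i=1}^Nc_i\psi_i,\qquad \psi_i\in\mathbb D .$$
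Its loss is $F(g_c)$, where $F:\mathcal H\to[0,\infty)$ is differentiable. Our target is to keep $k\ll N$ units while raising the loss as little as possible.

Let $K$ be the closed convex hull of $\mathbb D\cup-\mathbb D$. The entropy number $\epsilon_l$ is the infimum of the $\epsilon$ such that $2^l$ balls of radius $\epsilon$ cover $K$. For a finite sequence $(a_t)$, we write $a_{(1)}\ge a_{(2)}\ge\dots$ for its decreasing rearrangement.

## 3. The Method

### 3.1. Penalized Neural Network

Except in Section 4.2, we absorb the sign of each output weight into its unit and keep it fixed, as in the nonnegative garrote (Breiman, 1995). Thus $c\ge0$, and we call $|c|=\sum_ic_i$ the mass. The objective is
$$J(c)=F(g_c)+\Omega(|c|).$$
Here either $\Omega(s)=\lambda_0s$ with $\lambda_0>0$, or $\Omega$ is the constraint $s\le V$, equal to $0$ when it holds and $\infty$ otherwise.

Call $c$ *balanced* if $\langle\nabla F(g_c),\psi_i\rangle$ has the same value for all $i\in supp(c)$. Every stationary point of $J$ is balanced.

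### 3.2. Greedy Elimination Algorithm

A *schedule* is a sequence $N=k_0>k_1>\dots>k_T=k\ge1$. Its fractions are $\rho_t=1-k_t/k_{t-1}$.

**Algorithm 1** Greedy Elimination of Hidden Units

1. Let $c^0$ minimize $J$ over the $N$ units.
2. For $t=1,\dots,T$:
   - Rank the units of $A=supp(c^{t-1})$. Let $B_t$ consist of those outside the top $k_t$.
   - If $B_t=\emptyset$, set $c^t=c^{t-1}$.
   - Otherwise *refit*: let $c^t$ minimize $J$ over weights supported in $A\setminus B_t$.

The *magnitude ranking* orders the units by $c_i$. The *drop-out-one ranking* orders them by $F(g_c-c_i\psi_i)-F(g_c)$. Neither requires a refit. The mass deleted in round $t$ is $m_t=\sum_{i\in B_t}c_i^{t-1}$.

For nonconvex $F$ we use a *local version*. It starts from any balanced $c^0$ and replaces the refit by two steps.

1. Minimize $\|g_{\tilde c}-g_{c^{t-1}}\|$ over $\tilde c\ge0$ supported in $A\setminus B_t$ with $|\tilde c|=|c^{t-1}|$. This resembles the reconstruction step of He et al. (2017).
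2. Tune the nonzero weights of $\tilde c$ in any way that does not increase $J$ and ends at a balanced point $c^t$.

The local version covers an inner layer of a smooth deep network. There $\psi_i$ is an activation times its outgoing weight vector, and $F$ includes the later layers.

## 4. Theory

This section states the results. Their proofs are collected in the supplementary material. We use the following assumptions.

**Assumption 1:** $\nabla F$ is $L$-Lipschitz.

**Assumption 2:** $F$ is convex.

**Assumption 3:** $\epsilon_l\le Ml^{-1/2-\alpha}$ for all $l\ge1$, where $\alpha>0$.

**Remark:** Squared loss and logistic loss satisfy Assumptions 1 and 2, with $L=2$ and $L=1/4$. Assumption 3 holds if, for every $\epsilon\le1$, $\mathbb D$ is covered by $C\epsilon^{-1/\alpha}$ balls of radius $\epsilon$. In that case $M$ depends only on $C$ and $\alpha$ (Ball & Pajor, 1990; Carl, 1997). The units may be arbitrarily correlated, and the model may be misspecified.

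### 4.1. Result for the $\ell_1$ penalty

**Theorem 1:** Suppose Assumptions 1 and 2 hold. For any schedule and any ranking, Algorithm 1 satisfies
$$J(c^T)-J(c^0)\le L\sum_{l=1}^Tm_{(l)}^2\,\min\{4,\ 81\,l\,\epsilon_l^2\}.$$
The local version satisfies the same bound under Assumption 1 alone.

To express this through the schedule, define
$$Q=\sum_{l=1}^Tl^{-2\alpha}\rho_{(l)}^2 .$$

**Corollary 2:** Suppose Assumptions 1–3 hold and $|c^t|\le V$ for all $t$. With the magnitude ranking,
$$J(c^T)-J(c^0)\le81\,LM^2V^2\,Q .$$
If $F(g)=\|g-f\|^2$ and all $\|\psi_i\|\ge a>0$, the drop-out-one ranking satisfies the same bound with $V/a$ in place of $V$.

When units are removed one at a time, $\rho_{(l)}=1/(k+l)$. Then, uniformly in $N$,
$$Q\lesssim\begin{cases}k^{-1-2\alpha},&\alpha<1/2,\\ k^{-2}\log(2k),&\alpha=1/2,\\ k^{-2},&\alpha>1/2.\end{cases}\tag{1}$$
Without Assumption 3, Theorem 1 still gives $4LV^2/k$ for the magnitude ranking, whatever the number of inputs.

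The quantity $Q$ is the exact price of a schedule. Let $\mathcal E$ be the supremum of $J(c^T)-J(c^0)$ for a given schedule, with the magnitude ranking, squared loss and the constraint $|c|\le1$. The supremum is over all targets, all networks whose units satisfy Assumption 3 with $M=1$, and all choices among tied units or tied minimizers.

**Theorem 3:** For every $\alpha>0$ and every schedule, $\mathcal E\asymp\min\{1,Q\}$, with constants depending only on $\alpha$.

In particular, for $N\ge2k$ all three lines of (1) are sharp, so the rate saturates at $\alpha=1/2$. Theorem 3 also identifies the best use of a given number of refits.

**Corollary 4:** Let $0<\alpha<1/2$, $N\ge2k$ and $R\ge1$. The minimum of $\mathcal E$ over schedules with at most $R$ rounds is of order
$$\min\Big\{1,\ k^{-1-2\alpha}+R^{-1-2\alpha}\log^2(N/k)\Big\}.$$
If $\delta=\log(N/k)/R<1$, this order is attained by removing the fraction $\delta$ in every round, up to rounding.

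The fixed-percentile rule that Ye & Sun (2018) suggest for inputs is thus an optimal schedule for hidden units. Reaching the rate $k^{-1-2\alpha}$ takes order $k\log^{2/(1+2\alpha)}(N/k)$ refits, which depends only logarithmically on the initial width.

### 4.2. Result for the ridge penalty

Ye & Sun (2018) put a ridge penalty on the output weights, as does recursive feature elimination. We treat this penalty with free signs, taking its parameter proportional to the current width. At width $j$, minimize
$$F(g_c)+\mu j\|c\|_2^2\qquad\text{over }c\in\mathbb R^j,$$
and call the minimum $J_j$. Delete a unit with the smallest $|c_i|$ and repeat. For squared loss and units of equal norm, this is exactly the drop-out-one ranking.

**Theorem 5:** Suppose Assumptions 1 and 3 hold, $\alpha<1/2$ and $0<\mu\le L$. Let $k_\mu=(L/\mu)^{1/(1+2\alpha)}$. For $k_\mu\le k\le N$,
$$J_k\le\Big(1+C\,\frac{k_\mu}{k}\Big)J_N,$$
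where $C$ depends only on $\alpha$ and $M$.

With $\mu=Lk^{-1-2\alpha}$, the final loss is therefore at most a constant times
$$\inf_{c\in\mathbb R^N}\big\{F(g_c)+LN\|c\|_2^2\,k^{-1-2\alpha}\big\}.$$
Note that $N\|c\|_2^2$ is bounded when the output weights are of order $1/N$.

### 4.3. Result when all weights are retrained

A compensated score removes the saturation in (1) and allows the units to move. It adapts Optimal Brain Surgeon (Hassibi & Stork, 1993) so that mass and signs are preserved.

**Algorithm 2** Compensated Elimination

Start from a balanced network of mass at most $V$. While more than $k$ weights are nonzero:

1. For each remaining unit, let $h_i$ be the distance from $\psi_i$ to the affine hull of the other remaining units. Choose $i$ minimizing $c_ih_i$.
2. Write the nearest point as $\sum_{l\ne i}\theta_l\psi_l$ with $\sum_l\theta_l=1$. Move the weights along $c+sc_i(\theta-e_i)$, $0\le s\le1$, until some weight vanishes. Delete that unit.
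3. Retrain weights and units within $\mathbb D$ in any way that increases neither $J$ nor the width, and ends at a balanced network of mass at most $V$.

**Theorem 6:** Under Assumption 1, Algorithm 2 increases $J$ by at most
$$41\,LV^2\sum_{j\ge k}\epsilon_j^2/j .$$
Under Assumption 3 this is $O(k^{-1-2\alpha})$ for every $\alpha>0$.

## 5. Examples

### 5.1. Tanh and ReLU networks

Let $x\in\mathbb R^d$. Tanh units may have arbitrary weights. ReLU units are $\frac13(w^Tx+t)_+$ with $\|w\|_2=1$ and $|t|\le2$. The uniform design is the uniform distribution on the unit ball.

**Corollary 7:** Suppose Assumptions 1 and 2 hold. Run Algorithm 1 with the constraint $|c|\le V$ and the magnitude ranking, removing $b$ units per round, where $b$ divides $N$ and $k$. The loss increases by at most

- $C_dLV^2(b/k)^{1+1/d}$ for tanh units with $d\ge2$, under any empirical design or the uniform design;
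- $C_dLV^2(b/k)^{1+3/d}$ for ReLU units with $d\ge4$, under the uniform design.

For squared loss and the uniform design, these exponents cannot be increased for any $b$. For $b=1$ this holds for every method that returns $k$ such units with bounded mass.

### 5.2. Selecting the width from data

Let $y^{(i)}=f^*(x^{(i)})+\varepsilon^{(i)}$ for $i\le n$. The points $x^{(i)}\in\mathbb R^d$ are arbitrary and fixed, $d\ge2$, and the errors are independent, centered and uniformly sub-Gaussian. Suppose $f^*\in VK$ for the tanh units, and put $\tau_n=n^{-(d+1)/(2d+1)}$.

**Corollary 8:** Start from a tanh network of any width and mass at most $V$, whose mean squared training error exceeds that of $f^*$ by at most $\tau_n$. Run Algorithm 1 with the constraint $|c|\le V$ and the magnitude ranking, one unit at a time. Let $\hat g$ be the last network whose training error is within $\tau_n$ of that of $c^0$. Then $\hat g$ has $O(n^{d/(2d+1)})$ units, and $\|\hat g-f^*\|_{L^2(\mathbb P_n)}^2=O_p(\tau_n)$.

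### 5.3. Two ways in which elimination fails

Both examples use squared loss and the magnitude ranking in $\mathcal H=\mathbb R^3$, where Assumption 3 holds for every $\alpha$.

**Case 1: no penalty.** Take the unit $e_1$ with weight $1/2$ and the unit $e_2$ with weight $1/(16r)$. Add $r$ copies of each of $(\eta e_2\pm e_3)/2$, with weights $1/(8r)$. Let the target be this network, whose mass is below 1.

The first round deletes $e_2$. An unpenalized refit restores zero loss by adding $1/(16r^2\eta)$ to the weight of every copy. For small $\eta$ the second round then deletes $e_1$. The loss is now at least $1/4$, although $2r$ units remain.

**Case 2: moving units.** Let the target be $e_3$, with the constraint $|c|\le1$. Suppose the network at width $j$ equals $z+e_3/2$, where $z\perp e_3$ and initially $z=0$. Choose a unit vector $e$ orthogonal to $z$ and $e_3$. Without changing the function, give all units weight $1/j$ and move them so that
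$$j-1\text{ units are at }\ z+\frac{e_3}2-\frac{e}{2j},\qquad\text{one unit is at }\ z+\frac{e_3}2+\frac{(j-1)e}{2j}.$$
As long as $\|z\|^2\le1/4$, these units lie in the unit ball and these weights are optimal.

Deleting the lone unit and refitting replaces $z$ by $z-e/(2j)$. Both $\|z\|^2$ and the loss rise by $1/(4j^2)$, so $\|z\|^2$ stays below $1/4$. For $N\ge2k$ the total cost is of order $1/k$. Hence Corollary 2 does not extend to the arbitrary retraining that Theorem 6 permits.

## 6. Related Work

The closest results are the rates for the orthogonal greedy algorithm in Siegel & Xu (2022) and Li & Siegel (2024), and the pruning guarantees of Ye et al. (2020). We describe the main differences.

**Direction of the search:** Siegel & Xu (2022) and Li & Siegel (2024) obtain the squared error $k^{-1-2\alpha}$ by forward selection, with squared loss and unconstrained coefficients. Their comparison of Gram–Schmidt lengths with entropy numbers is our Lemma A1. In their setting, the choice of the most correlated unit drives the proof. Algorithm 1 makes no such choice, and the key step is instead Lemma B1, on the penalized refit. It applies to every smooth convex loss and keeps the weights bounded. To our knowledge, optimal rates were not previously known for backward elimination.

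**The role of refitting:** Ye et al. (2020) prove the rate $1/k$ for forward selection, and $1/k^2$ under an interior-point condition. Their counterexample for backward elimination averages the survivors without refitting. Theorem 3 quantifies the whole range from one refit in total to one refit per deleted unit.

**Existence of small networks:** Networks achieving these rates were known to exist (Makovoz, 1996; Siegel & Xu, 2024), and discrepancy methods can sparsify a given convex combination (Reis & Rothvoss, 2022). Our contribution is that deleting small weights and refitting already finds such networks.

**Other related literature** Couvreur & Bresler (2000) and Elesedy et al. (2020) study support recovery by backward elimination in linear models, under conditions on the noise or the design. Shalev-Shwartz et al. (2010) obtain the rate $1/k$ for smooth losses by sampling and by forward methods. Kohler et al. (2026) analyze networks that are pruned at random before training. The determinant step in Lemma A2 is the elliptical potential argument from linear bandits (Abbasi-Yadkori et al., 2011).

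## 7. Conclusion

We have determined the worst-case cost of greedy elimination of hidden units for every schedule, when the units and their signs are fixed and the mass is bounded. For $\alpha<1/2$, the simplest ranking matches the rate of the best forward methods. A compensated score does so for every $\alpha$, even when the units are retrained. These results concern accuracy at a given width, and do not assert exact recovery of a true number of units. It remains open whether Theorem 1 holds for $\ell_1$ refits that may change signs, and whether gradient training of the hidden weights avoids the behavior in Case 2.

---

# Supplementary Material

We repeatedly use the following consequence of Assumption 1. Suppose $c$ is balanced, and $\tilde c\ge0$ has the same mass and is supported in $supp(c)$. Then $\langle\nabla F(g_c),g_{\tilde c}-g_c\rangle=0$, so
$$J(\tilde c)-J(c)\le\tfrac L2\|g_{\tilde c}-g_c\|^2.\tag{2}$$

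## A. Two volume lemmas

**Lemma A1:** Let $x_1,\dots,x_n\in2K$, and let $h_i$ be the distance from $x_i$ to the span of its predecessors. The geometric mean of any $l$ of the $h_i$ is at most $9\sqrt l\,\epsilon_l$. In particular, $h_{(l)}\le\min\{2,9\sqrt l\,\epsilon_l\}$.

*Proof.* Discarding the other vectors can only increase the $l$ distances, so assume $n=l$ and $\prod h_i>0$. The convex hull of the $\pm x_i$ has $l$-dimensional volume $2^l\prod h_i/l!$. It lies in $2K$, so for any $\epsilon>\epsilon_l$ it is covered by $2^l$ balls of radius $2\epsilon$. The unit ball of $\mathbb R^l$ has volume at most $(2\pi e/l)^{l/2}$. Hence
$$\prod h_i\le l!\,(2\pi e/l)^{l/2}(2\epsilon)^l\le(9\sqrt l\,\epsilon)^l.\qquad\square$$

**Lemma A2:** Suppose Assumption 3 holds with $\alpha<1/2$, and put $q=1+2\alpha$. For $x_1,\dots,x_n\in K$ and $\nu>0$, let
$$s_i^2=\min_\theta\Big\{\Big\|x_i-\sum_{j<i}\theta_jx_j\Big\|^2+\nu\|\theta\|_2^2\Big\}.$$
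Then $\sum_is_i^2\le C\{n^{1-2\alpha}+n(\nu/n)^{1-1/q}\}$, where $C$ depends only on $\alpha$ and $M$.

*Proof.* In $\mathcal H\oplus\mathbb R^n$, the squared distance from $(x_i,\sqrt\nu e_i)$ to the span of its predecessors is $\nu+s_i^2$. Take the $l$ indices with the largest $s_i$. Let $\sigma_1\ge\dots\ge\sigma_l$ be the singular values of the map $X:\mathbb R^l\to\mathcal H$ whose columns are the corresponding $x_i$. Computing the Gram determinant of the $l$ augmented vectors gives
$$(1+s_{(l)}^2/\nu)^l\le\prod_{j\le l}(1+\sigma_j^2/\nu).$$

The image of the Euclidean unit ball under $X$ lies in $\sqrt lK$ and contains a $j$-dimensional ball of radius $\sigma_j$. Comparing volumes gives $\sigma_j\le2\sqrt l\,\epsilon_j$. With $Z=(4M^2l/\nu)^{1/q}$, it follows that
$$\log(1+s_{(l)}^2/\nu)\le\frac1l\int_0^l\log\{1+(Z/x)^q\}\,dx .$$

If $Z\le l$, the right side is at most $CZ/l$ because $q>1$. Then $s_{(l)}^2\le C\nu Z/l\le C(\nu/l)^{1-1/q}$, with $C$ changing from one bound to the next. If $Z>l$, the right side is at most $\log\{2(eZ/l)^q\}$, so $s_{(l)}^2\le Cl^{-2\alpha}$. Add the two bounds and sum over $l\le n$. $\square$

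## B. Proofs of Theorem 1 and Corollary 2

Regard $\Omega$ as a polyhedral convex function on $\mathbb R$. In the next lemma it may also be the constraint that the mass equals a given number.

**Lemma B1:** Suppose Assumptions 1 and 2 hold. Let $c$ minimize $J$ over weights supported in $A=supp(c)$. Let $B\subset A$ have mass $m>0$ and mean $\bar\psi=m^{-1}\sum_{i\in B}c_i\psi_i$. Let $c'\neq0$ minimize $J$ over weights supported in $A\setminus B$. If $h$ is the distance from $\bar\psi$ to the affine hull of $\{\psi_i:c_i'>0\}$, then
$$J(c')-J(c)\le Lm^2h^2 .$$

*Proof.* Write $g=g_c$, $g'=g_{c'}$ and $\Delta=\nabla F(g')-\nabla F(g)$. The optimality conditions give $\lambda\in\partial\Omega(|c|)$ and $\lambda'\in\partial\Omega(|c'|)$ such that

- $\langle\nabla F(g),\psi_i\rangle+\lambda=0$ for $i\in A$;
- $v_i:=\langle\nabla F(g'),\psi_i\rangle+\lambda'$ is nonnegative on $A\setminus B$ and zero on $supp(c')$.

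Put $W=-\sum_{i\in B}c_iv_i$. Then $\sum_{i\in A}(c_i'-c_i)v_i\le W$. By convexity of $J$ at $c'$,
$$J(c')-J(c)\le W.\tag{3}$$

For $i\in A$ we have $\langle\Delta,\psi_i\rangle=v_i-(\lambda'-\lambda)$. Since $\partial\Omega$ is monotone,
$$\langle\Delta,g'-g\rangle=\sum_{i\in A}(c_i'-c_i)v_i-(\lambda'-\lambda)(|c'|-|c|)\le W .$$
A convex function with $L$-Lipschitz gradient satisfies $\|\Delta\|^2\le L\langle\Delta,g'-g\rangle$. Hence
$$\|\Delta\|^2\le LW.\tag{4}$$

Every $z$ in the affine hull of the survivors has $\langle\Delta,z\rangle=-(\lambda'-\lambda)$. Thus $W=m\langle\Delta,z-\bar\psi\rangle$. Choosing $z$ nearest to $\bar\psi$ gives $W\le mh\|\Delta\|$. Together with (4), this yields $W\le Lm^2h^2$, and (3) finishes the proof. $\square$

**Proof of Theorem 1.** Rounds with $B_t=\emptyset$ change nothing, so we discard them and assume that some round remains. Let $\psi_*$ be a unit of $supp(c^{T-1})\setminus B_T$. Let $\bar\psi_t$ be the weighted mean of the units in $B_t$, and put
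$$x_t=\bar\psi_t-\psi_*\in2K,\qquad h_t=\operatorname{dist}\big(x_t,\operatorname{span}\{x_s:s>t\}\big).$$
We claim that
$$J(c^t)-J(c^{t-1})\le Lm_t^2h_t^2.\tag{5}$$

For $t=T$, compare the refit with the network that moves the mass $m_T$ onto $\psi_*$. The function changes by $m_Tx_T$, and $h_T=\|x_T\|$, so (2) gives (5). The local version changes the function by no more than this, so (5) holds for it too.

For $t<T$, the supports are nested, so $supp(c^t)$ contains $\psi_*$ and every later $B_s$. Its affine hull therefore contains $\psi_*+\operatorname{span}\{x_s:s>t\}$, and lies within $h_t$ of $\bar\psi_t$. Lemma B1 gives (5).

In the local version, $supp(\tilde c)$ contains $supp(c^t)$. Apply Lemma B1 to the loss $\frac12\|\cdot-g_{c^{t-1}}\|^2$ with the mass fixed. This gives $\frac12\|g_{\tilde c}-g_{c^{t-1}}\|^2\le m_t^2h_t^2$, and (2) again gives (5).

Sum (5) over $t$. The rearrangement inequality gives $\sum_tm_t^2h_t^2\le\sum_lm_{(l)}^2h_{(l)}^2$. Finally, apply Lemma A1 to $x_T,\dots,x_1$. $\square$

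**Proof of Corollary 2.** At most $k_{t-1}$ units are present in round $t$, so at most a fraction $\rho_t$ of them is deleted. Under the magnitude ranking these are the lightest units, and $m_t\le V\rho_t$.

For squared loss, the drop-out-one loss of unit $i$ is $\lambda c_i+c_i^2\|\psi_i\|^2$, with the multiplier $\lambda\ge0$ above. If $i$ is deleted and $j$ is kept, then $c_i\le c_j/a$, since otherwise $i$ would have the larger score. The average weight in $B_t$ is thus at most $1/a$ times the overall average, and $m_t\le V\rho_t/a$. Now apply Theorem 1. $\square$

## C. Proofs of Theorem 3 and Corollary 4

**Proof of Theorem 3.** Corollary 2 gives $\mathcal E\le162\,Q$. The last refit is at least as good as placing all the mass of $c^0$ on one of the units available to it. So (2) gives $\mathcal E\le4$.

For the lower bound, take orthonormal $e_1,\dots,e_T$ and numbers $a_t\ge0$, and put
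$$g_t=\sum_{s>t}\rho_sa_se_s,\qquad0\le t\le T .$$
For each $t\geq1$ the network has $k_{t-1}-k_t$ copies of $g_t+a_te_t$, which we call group $t$. It also has $k$ copies of $g_T=0$. The target is $g_0$.

Since $\rho_t(g_t+a_te_t)+(1-\rho_t)g_t=g_{t-1}$, backward induction shows that the units outside groups $1,\dots,t$ have average $g_t$. The residual $g_0-g_t$ is orthogonal to all of these units, so equal weights $1/k_t$ on them minimize the loss. Deleting group $t$ in round $t$ is therefore a valid run. It starts at loss zero and ends at
$$\|g_0\|^2=\sum_t\rho_t^2a_t^2 .$$

Suppose $\alpha\le1/2$, and let $\gamma>0$ be small. If $\rho_t$ is the $l$-th largest fraction, set $a_t=\gamma l^{-\alpha}\min\{1,Q^{-1/2}\}$. The final loss is $\gamma^2\min\{1,Q\}$, and all units have norm at most $2\gamma$.

To check Assumption 3, fix $\epsilon\le1$. At most $\epsilon^{-1/\alpha}$ groups have $a_t>\gamma\epsilon$. All other units lie within $\gamma\epsilon$ of the set $\{g_t\}$. We have $\|g_s-g_t\|^2=\big|\|g_s\|^2-\|g_t\|^2\big|$ and $\|g_t\|^2\le\gamma^2$, so this set is covered by $1+\epsilon^{-2}$ balls of radius $\gamma\epsilon$. Because $1/\alpha\ge2$, the units are covered by $3\epsilon^{-1/\alpha}$ balls of radius $2\gamma\epsilon$. The Remark in Section 4 gives $\epsilon_l\le C_\alpha\gamma l^{-1/2-\alpha}$. Choose $\gamma\le1/2$ with $C_\alpha\gamma\le1$.

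Suppose $\alpha>1/2$. Then $Q\le C_\alpha\rho_{(1)}^2$. Set $a_t=\gamma$ in one round with the largest fraction, and $a_t=0$ in the others. The units lie on a line and have norm at most $\gamma$. So $\epsilon_l\le\gamma2^{-l}\le l^{-1/2-\alpha}$ for small $\gamma$, and the final loss is $\gamma^2\rho_{(1)}^2$. $\square$

**Proof of Corollary 4.** For any set $I$ of at most $j$ rounds, the Cauchy–Schwarz inequality gives
$$Q\ge j^{-1-2\alpha}\Big(\sum_{t\in I}\rho_t\Big)^2.\tag{6}$$

At most $k$ rounds end at a width below $2k$. Over these rounds $\prod(1-\rho_t)\le1/2$, so $\sum\rho_t\ge1/2$. By (6), $Q\ge k^{-1-2\alpha}/4$.

If some $\rho_t>1/2$, then $Q\ge1/4$. Otherwise $-\log(1-\rho_t)\le2\rho_t$ for all $t$, so $\sum_t\rho_t\ge\frac12\log(N/k)$. Then (6) gives $Q\ge\frac14R^{-1-2\alpha}\log^2(N/k)$. With Theorem 3, this proves the lower bound.

The upper bound is trivial if $\delta\ge1$, since the stated order is then 1. Otherwise set $k_t=\max\{k,\lfloor(1-\delta)k_{t-1}\rfloor\}$. This schedule has at most $R$ rounds, and $\rho_{(l)}\le\delta+1/(k+l)$. Hence $Q\lesssim\delta^2R^{1-2\alpha}+k^{-1-2\alpha}$. $\square$

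## D. Proof of Theorem 5

Number the units so that $\psi_j$ is deleted at width $j$. Let $c$ be the minimizer at that width. Then
$$\langle\nabla F(g_c),\psi_i\rangle=-2\mu jc_i,\qquad c_j^2\le\frac{\|c\|_2^2}{j}\le\frac{J_j}{\mu j^2}.\tag{7}$$

Let $\bar c$ be $c$ without its last coordinate. For $a\in\mathbb R^{j-1}$, use $\bar c+a$ as a competitor at width $j-1$. Assumption 1 and (7) give
$$F(g_{\bar c+a})\le F(g_c)-2\mu j\langle\bar c,a\rangle+2\mu jc_j^2+\tfrac L2\|g_a-c_j\psi_j\|^2 .$$
Add the new penalty $\mu(j-1)\|\bar c+a\|_2^2$ and subtract $J_j$:
$$J_{j-1}-J_j\le\mu\big\{(j+1)c_j^2-\|c\|_2^2-2\langle\bar c,a\rangle+(j-1)\|a\|_2^2\big\}+\tfrac L2\|g_a-c_j\psi_j\|^2 .$$

Here $(j+1)c_j^2-\|c\|_2^2\le\|c\|_2^2/j$, and $-2\langle\bar c,a\rangle\le\|c\|_2^2/j+j\|a\|_2^2$. Put $a=c_j\theta$ and use (7) again:
$$J_{j-1}\le J_j\Big(1+\frac2{j^2}+\frac{Lr_j^2}{2\mu j^2}\Big),\qquad r_j^2=\min_{\theta\in\mathbb R^{j-1}}\Big\{\|\psi_j-g_\theta\|^2+\frac{4\mu j}L\|\theta\|_2^2\Big\}.$$

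Fix $n\ge k$. Apply Lemma A2 to the units with $n<j\le\min\{2n,N\}$, with $\nu=8\mu n/L$. Each $r_j$ is at most the corresponding $s_j$. Since $L/\mu=k_\mu^q$, summing over this block gives
$$\sum_{j}\frac{Lr_j^2}{2\mu j^2}\le C\Big\{\Big(\frac{k_\mu}n\Big)^q+\frac{k_\mu}n\Big\}\le\frac{2Ck_\mu}n .$$

Now sum over $n=k,2k,4k,\dots$, and note that $\sum_{j>k}2/j^2\le2k_\mu/k$. This gives $J_k\le J_N\exp(C'k_\mu/k)$. The theorem follows because $k_\mu/k\le1$. $\square$

## E. Proof of Theorem 6

Suppose $j+1$ units $\psi_0,\dots,\psi_j$ remain. For $i\ge1$, $h_i$ is at most the distance from $\psi_i-\psi_0$ to the span of $\{\psi_l-\psi_0:1\le l<i\}$. By Lemma A1 and the arithmetic–geometric mean inequality,
$$\min_ic_ih_i\le\Big(\prod_{i=1}^jc_i\Big)^{1/j}\Big(\prod_{i=1}^jh_i\Big)^{1/j}\le\frac Vj\cdot9\sqrt j\,\epsilon_j .$$

Step 2 preserves mass and nonnegativity, and changes the function by at most $c_ih_i$ for the chosen $i$. By (2), it costs at most $41LV^2\epsilon_j^2/j$. Step 3 costs nothing, and each $j\ge k$ occurs at most once. $\square$

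## F. Proofs of Corollaries 7 and 8

We use two published entropy bounds.

- Under any empirical distribution on $\mathbb R^d$, the indicators of half-spaces are covered by $C_d\epsilon^{-2d}$ balls of $L^2$ radius $\epsilon\le1$. This is Haussler's packing lemma for shatter function $O(n^d)$; see Matoušek (1999, Chapter 5).
- Under the uniform design with $d\ge2$, we have $\epsilon_l\asymp l^{-1/2-1/(2d)}$ for half-space indicators, and $\epsilon_l\asymp l^{-1/2-3/(2d)}$ for ReLU units (Siegel & Xu, 2024).

The identity $\tanh z=\frac12\int\operatorname{sign}(z-s)\operatorname{sech}^2(s)\,ds$ places tanh units in twice the absolutely convex hull of half-space indicators. Conversely, under the uniform design each indicator is a limit of averages of two tanh units. So Assumption 3 holds with $\alpha=1/(2d)$ for tanh and $\alpha=3/(2d)$ for ReLU, in the designs stated. Under the uniform design both exponents are exact.

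**Proof of Corollary 7.** In the stated dimensions $\alpha<1/2$. The fractions are $\rho_{(l)}=1/(k/b+l)$, so $Q\lesssim(b/k)^{1+2\alpha}$. Corollary 2 gives the upper bounds.

For optimality, suppose that every finite network in $K$ can be approximated to norm $O(j^{-\beta})$ by $j$ units with bounded mass. By density, the same holds for all of $K$. Both families of units are bounded VC-subgraph classes, so they have polynomial covering numbers. The $j$-unit networks of bounded mass therefore have a $j^{-\beta}$-net with $\exp\{O(j\log j)\}$ elements. This gives $\epsilon_{\lceil Cj\log j\rceil}=O(j^{-\beta})$, and hence $\beta\le1/2+\alpha$.

For general $b$, take a finite network in $VK$ as the target and replace each of its units by $b$ copies. Splitting every fitted weight equally among the copies gives a valid run in which copies are deleted together. This run ends with at most $j=k/b$ distinct units, so the preceding bound applies. $\square$

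**Proof of Corollary 8.** By Corollary 7, the training error at width $k$ exceeds that of $c^0$ by at most $Ck^{-(d+1)/d}$. This is at most $\tau_n$ once $k\ge C'n^{d/(2d+1)}$, which bounds the width of $\hat g$.

Let $D=\|\hat g-f^*\|_{L^2(\mathbb P_n)}$. Comparing the training errors of $\hat g$ and $f^*$ gives
$$D^2\le2\tau_n+\frac2n\sum_i\varepsilon^{(i)}(\hat g-f^*)(x^{(i)}).$$

We use Lemma 8.4 of van de Geer (2000). For a class bounded in $L^2(\mathbb P_n)$, with log covering numbers $O(\epsilon^{-\gamma})$ and $0<\gamma<2$, it states that
$$\sup_g\frac{|n^{-1}\sum_i\varepsilon^{(i)}g(x^{(i)})|}{\|g\|^{1-\gamma/2}}=O_p(n^{-1/2}).$$
The class $VK-f^*$ has $\gamma=2d/(d+1)$. Thus $D^2\le2\tau_n+O_p(n^{-1/2})D^{1/(d+1)}$, and so $D^2=O_p(\tau_n)$. $\square$
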